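# Differentially Private Two-Way ANOVA in Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitive data are often classified in two ways, as wages are by worker and by firm, with only a few records at each level. The number of nuisance parameters is then proportional to the number of records $n$. We give a polynomial-time, $\epsilon$-differentially private analysis of variance (ANOVA) for such data. It protects labels as well as responses, needs no bounds on the data, and returns exact $p$-values under the normal model in every design. Whenever both degrees of freedom are proportional to $n$, it has the asymptotic power of the classical $F$ test against any effect that does not depend on a vanishing fraction of the rows. This holds down to $\epsilon=n^{-1/2}\operatorname{polylog}n$, and the exponent is optimal. A companion test does the same for a treatment adjusted for both factors. With three factors the problem becomes computationally hard: under strong privacy a consistent private test exists, but no efficient one does unless NP has randomized quasi-polynomial algorithms.

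**Index Terms:** differential privacy, hypothesis testing, ANOVA, fixed effects, random walks

## I. Introduction

A record in an administrative database often links two entities, such as a worker and a firm [1] or a student and a teacher. Analysts ask whether one factor matters given the other, whether the two interact, and whether a treatment has an effect once both are accounted for. The link may be as sensitive as the measurement, so differential privacy [2] should cover the whole record.

Campbell, Bray, Ritz and Groce [3] introduced private ANOVA for one factor. They bounded the sensitivity of the sums of squares and simulated the null distribution of a noisy $F$ statistic. More powerful one-factor tests followed [4], [5]. There are also private tests for regression [6], [7], and general methods that split the database into parts [8], [9]. Recent optimality results cover simple and monotone likelihood ratio hypotheses [10] and signal detection in regression [11].

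A second factor defeats the direct approach. View levels as vertices and rows as edges, and take a cycle of $n$ rows with responses alternating between 0 and 1. The residual sum of squares of the additive model is $n/4$. Relabeling one row makes it zero.

Other standard tools also run into trouble in sparse designs. A small random part of the database is nearly a forest, and the additive model fits a forest perfectly. The private least squares of [12] requires small leverages, whereas the average leverage here is a constant. Generic conversions from robustness to privacy [13] involve a search over changes to about $1/\epsilon$ rows. (See [14] for faster general methods for monotone statistics.) We know of no earlier private test with a power guarantee for arbitrary two-way designs having a bounded number of rows per level.

In this paper we construct a substitute for the residual sum of squares. It has polylogarithmic sensitivity on all databases, is exactly unaffected by the effects of both factors, and gives up only $o(n)$ degrees of freedom in every design. Using a convex program to lower sensitivity is an idea from private graph analysis [15]. Our program is built on short closed walks, whose distribution hardly changes when a row does.

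Our second contribution is an exact $p$-value. The statistic is scale-free, so no variance estimate enters its null distribution. That distribution still depends on the private design. We show that it can be simulated on the true design, and the resulting $p$-value released.

Finally, we analyze power. With degrees of freedom proportional to $n$ and $\epsilon\ge(\log n)^8/\sqrt n$, our tests asymptotically match the $F$ and $t$ tests against effects that are spread over the rows (Theorems 4 and 6). No balance or connectivity is assumed. No private test can match the $F$ test when $\epsilon=o(1/\sqrt n)$ (Theorem 5). We then show that a third factor creates a computational barrier (Theorem 8). Privacy and exactness hold at every sample size, but the power results are asymptotic and our logarithmic factors are large.

## II. Background

We first fix the privacy definition and the statistical model. Logarithms are natural. Algorithms use exact real arithmetic and exact random draws, except where Section IV-B says otherwise.

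### A. Differential Privacy

Two databases of $n$ rows are *neighboring* if they differ in one row. Any part of that row may change.

**Definition 1.** An algorithm $\mathcal A$ is *$\epsilon$-differentially private* if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]$ for all neighboring $D,D'$ and all events $E$.

We take $\epsilon\le1$. Post-processing preserves privacy. Databases that differ in $s$ rows satisfy the same inequality with $e^{s\epsilon}$, a fact called *group privacy*. The *sensitivity* of a function is its largest change between neighbors. We write $\mathrm{Lap}(b)$ for the distribution with density $e^{-|x|/b}/2b$.

### B. ANOVA Testing

Row $i$ has categorical labels and a response $y_i\in\mathbb R$. The labels of all rows form the *design*. A *factor* is any function of a row's labels. A *two-factor model* is the space $\mathcal V\subseteq\mathbb R^n$ of sums of a function of one factor and a function of another. Either factor may be constant.

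For validity and power we assume $y=\theta+\sigma z$, where $z\sim\mathcal N(0,I)$ and $\theta,\sigma$ are unknown. We test $\theta\in\mathcal V_0$ against $\theta\in\mathcal V_1$, for two-factor models with $\mathcal V_0\subseteq\mathcal V_1$ in every design. To test for interaction, take $\mathcal V_0$ additive and let $\mathcal V_1$ have a mean for each cell. To test a main effect, take $\mathcal V_1$ additive and drop one factor to get $\mathcal V_0$.

Let $P$ be the projection onto $\mathcal V^\perp$, so that $\mathrm{SSE}(y)=\|Py\|^2$. Subscripts 0 and 1 refer to the two models. Put
$$q=\dim\mathcal V_1-\dim\mathcal V_0,\qquad r=n-\dim\mathcal V_1,\qquad d=\min(q,r).$$
The $F$ test has noncentrality $\lambda=\|P_0\theta\|^2/\sigma^2$. As $d\to\infty$, the normal approximation to its two chi-squared variables shows that its power at level $\alpha$ is
$$\Phi(\lambda/\nu-z_\alpha)+o(1),\qquad \nu=\sqrt{2q(q+r)/r},\quad z_\alpha=\Phi^{-1}(1-\alpha).\tag{1}$$

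Private power cannot depend on $\lambda$ alone. If $\theta$ agrees with a null mean outside $s$ rows, group privacy limits the power to $e^{s\epsilon}\alpha$. We therefore measure the part of an effect that survives deletion of some rows.

Fix $\eta\in[1/n,1/4]$ and let $\gamma=\eta\log(1/\eta)$. For a set $S$ of rows, let $P_S$ project onto $(\mathcal V+\mathbb R^S)^\perp$. Then $\|P_Sy\|^2$ is the residual sum of squares with $S$ deleted.

**Definition 2.** Let $\mathrm{SSE}_\eta(y)=\min_{|S|\le\eta n}\|P_Sy\|^2$. The *trimmed noncentrality* $\lambda_\eta$ is $\mathrm{SSE}_\eta(\theta)/\sigma^2$, computed in $\mathcal V_0$.

Trimming has little effect on random vectors, whatever the design.

**Lemma 1.** *Let $\xi$ be centered normal with covariance at most $I$, or a vector of independent random signs. Then $\mathbb E[\mathrm{SSE}(\xi)-\mathrm{SSE}_\eta(\xi)]=O(\gamma n)$.*

*Proof.* For $|S|\le\eta n$, the matrix $\Pi=P-P_S$ is a projection of rank at most $\eta n$. With $z$ standard normal and independent of $\xi$,
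$$\mathbb Ee^{\|\Pi\xi\|^2/4}=\mathbb Ee^{\langle\Pi z,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi z\|^2/4}\le2^{\eta n/2}.$$
Sum over the at most $(e/\eta)^{\eta n}$ sets $S$ and apply Jensen's inequality. ∎

## III. Our Algorithm

Throughout, set
$$L=\lceil32\eta^{-4}\log(2n)\rceil,\qquad \ell=2L+1,\qquad \Delta=20\ell^7.$$
We want a function with the following properties.

**Definition 3.** A function $T$ of the database is a *stable sum of squares* for a model $\mathcal V$ if:

- **(S1)** It has sensitivity at most $18\ell^7$, and adding an element of $\mathcal V$ to the responses does not change it.
- **(S2)** Each design has a matrix $0\preceq A\preceq P$ with $\operatorname{tr}(P-A)=O(\gamma n)$ such that, with probability $1-O(n^{-3})$, $T(az)=a^2z^\top Az$ for all $a\in[0,2]$.
- **(S3)** For each fixed $\theta\in\mathbb R^n$ and $a\in[0,2]$, with probability $1-O(n^{-3})$,
$$T(az+\theta)\ge a^2z^\top Az+(1-3\eta)\min\{\mathrm{SSE}_\eta(\theta),\,n/\eta\}-\ell^3.$$

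The implied constants are absolute. We construct such a function for every two-factor model and then turn it into a test.

### A. Short Loops

As in [16], regard the design as a bipartite multigraph. Its vertices are the levels that occur. Each row is an edge directed from its first level $u$ to its second level $v$. After changing the sign of the first factor, $\mathcal V$ consists of the vectors with entries $\phi_v-\phi_u$.

For a walk $\omega$, let $y(\omega)$ be the sum of the responses along it, with a minus sign on edges crossed backwards. Elements of $\mathcal V$ sum to zero around closed walks. Most edges of a sufficiently dense graph can be partitioned into short cycles [17], but we need a system of cycles that is stable and nearly spans $\mathcal V^\perp$.

The lazy random walk stays put with probability $1/2$ and otherwise follows a uniformly chosen incident edge. Let $\mu_v$ be the law of its first $L$ steps from $v$, and let $p_v$ be the law of the endpoint.

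A *loop* $C=(i,\omega,\omega')$ consists of a row $i$ from $u$ to $v$, together with $L$-step walks $\omega$ from $u$ and $\omega'$ from $v$ that end at a common vertex $o$. It is a closed walk of at most $\ell$ edges, with $y(C)=y_i+y(\omega')-y(\omega)$. Give it the weight
$$\pi(C)=\frac{\mu_u(\omega)\,\mu_v(\omega')}{\max\{p_u(o),p_v(o)\}}.$$
The loops of row $i$ ending at $o$ have total weight $\min\{p_u(o),p_v(o)\}$. The marginals of $\omega$ and $\omega'$ are at most $\mu_u$ and $\mu_v$.

**Theorem 1.** *The following hold in every design.*

*(a) The total $\pi$-weighted number of crossings of any edge is at most $L+1$.*

*(b) Adding one row changes $\pi$ by at most $2\ell$ in 1-norm.*

*(c) There is a random choice of one walk $\omega_v$ from each vertex $v$ with two properties. In expectation, at most $\eta^2n/2$ rows are* cut*, meaning that their two walks end at different vertices. Each loop $C$ is formed by its row and the chosen walks with probability at most $\pi(C)$.*

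*Proof.* (a) The measure $\deg(v)$ is stationary, and under it each edge is crossed at rate one per step. The walks therefore contribute at most $L$. The edge's role as the first edge of its own loops contributes at most 1.

(b) Let primes denote the enlarged graph. A walk that avoids the new edge has $\mu'_v(\omega)\le\mu_v(\omega)$. So $\frac12\|\mu_v-\mu_v'\|_1$ is the $\mu'_v$-probability of using that edge. Stationarity in the enlarged graph gives
$$\sum_v\deg(v)\|\mu_v-\mu'_v\|_1\le2L.$$

Take nonnegative vectors $a,a',b$, and put $m=\max(\|a\|_1,\|b\|_1)$ and $m'=\max(\|a'\|_1,\|b\|_1)$. Then
$$\Big\|\frac{a\otimes b}m-\frac{a'\otimes b}{m'}\Big\|_1\le\frac{\|b\|_1}{m}\|a-a'\|_1+\frac{\|a'\|_1\|b\|_1}{mm'}|m-m'|\le2\|a-a'\|_1.$$
Apply this to each of the two walks, for every old row and every endpoint $o$. The weights of the old rows' loops change by at most $4L$ in total. The new row adds weight at most 1.

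(c) We use the entropy method for random walks, as in [18]. Let $p_v^t$ be the endpoint law after $t$ steps. Let $\tau_i(t)$ be the total variation distance between these laws at the two ends of row $i$. It is nonincreasing in $t$.

Put $H_t=\sum_v\deg(v)H(p_v^t)$, where $H$ is entropy. The law $p_v^{t+1}$ is the average of $(p_u^t+p_v^t)/2$ over the edges $uv$ at $v$. By concavity and Pinsker's inequality,
$$H_{t+1}-H_t\ge\sum_{i=uv}\Big[2H\Big(\frac{p_u^t+p_v^t}2\Big)-H(p_u^t)-H(p_v^t)\Big]\ge\sum_i\tau_i(t)^2.$$
We have $H_0=0$ and $H_L\le2n\log(2n)$. Writing $\tau_i=\tau_i(L)$, Cauchy–Schwarz gives
$$\sum_i\tau_i\le n\sqrt{2\log(2n)/L}\le\eta^2n/4.$$

Now choose the endpoints by correlated sampling [19]. Draw independent standard exponentials $E_o$, and give $v$ the endpoint minimizing $E_o/p_v(o)$. This endpoint has law $p_v$. The two ends of row $i$ both choose $o$ with probability
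$$\Big(\sum_{o'}\max\Big\{\frac{p_u(o')}{p_u(o)},\frac{p_v(o')}{p_v(o)}\Big\}\Big)^{-1}\ge\frac{\min\{p_u(o),p_v(o)\}}{1+\tau_i}.$$
The row is therefore cut with probability at most $2\tau_i$.

Given the endpoints, draw the walks independently from their conditional laws. Both ends choose $o$ with probability at most $\min\{p_u(o),p_v(o)\}$, which proves the second property. ∎

### B. A Stable Sum of Squares

Give functions on loops the inner product of $L^2(\pi)$. Define $(Xy)(C)=y(C)$, let $X^*$ be the adjoint, and put $K=\eta I+XX^*$. By Theorem 1(a) and Cauchy–Schwarz, $\|X\|^2\le\ell(L+1)$. Hence $\|K\|\le\ell^2$.

Let $c_y$ be $Xy$ clipped to $[-\ell^4,\ell^4]$. Define
$$J_c(w)=2\langle w,c\rangle-\langle w,Kw\rangle,\qquad T(y)=\max_{\|w\|_\infty\le\ell^2}J_{c_y}(w).\tag{2}$$
Let $T_{1/2}(y)$ be the same maximum over the smaller box $\|w\|_\infty\le\ell^2/2$. The next lemma is deterministic and allows arbitrarily large responses.

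**Lemma 2.** *For every $y$, the value $t=T_{1/2}(y)$ satisfies*
$$\|c_y\|^2\le2\ell^2t\qquad\text{and}\qquad t\ge(1-2\eta)\min\{\mathrm{SSE}_\eta(y),\,n/\eta\}.$$

*Proof.* Write $c=c_y$. The feasible choice $w=c/(2\ell^2)$ gives the first bound.

For the second we may assume $t\le n/\eta$. Let $w$ be the maximizer, and put $f=X^*w$ and $g=c-Xf$. By the first-order conditions, $w$ is $g/\eta$ clipped to $\pm\ell^2/2$. Also,
$$t=\|f\|^2+\int(2wg-\eta w^2)\,d\pi.$$
The integrand equals $g^2/\eta$ where $w$ is unclipped, and is at least $\eta\ell^4/4$ elsewhere.

Call a loop *bad* if either $c$ or $w$ is clipped there. The bad loops have total weight at most
$$2t/\ell^6+4t/(\eta\ell^4)\le\eta^2n/2.$$

Draw the walks of Theorem 1(c). Let $S$ be the set of rows that are cut or form a bad loop, so that $\mathbb E|S|\le\eta^2n$. Fit the model with effects $\phi_v=-(y-f)(\omega_v)$. A row $i\notin S$ with loop $C$ has residual
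$$y_i-(\phi_v-\phi_u)=f_i+(y-f)(C)=f_i+g(C).$$
Its square is at most $(1+\eta)(f_i^2+g(C)^2/\eta)$. Summing over rows gives $\mathbb E\|P_Sy\|^2\le(1+\eta)t$.

With probability at least $1-\eta$ we have $|S|\le\eta n$. Thus $(1-\eta)\mathrm{SSE}_\eta(y)\le(1+\eta)t$. ∎

**Theorem 2.** *For every two-factor model, the function $T$ in (2) is a stable sum of squares.*

*Proof.* **(S1)** Invariance holds because $X$ vanishes on $\mathcal V$. For sensitivity, add one row and fix any feasible $w$ on the loops of the larger graph. We have
$$J_c(w)=\int(2wc-\eta w^2)\,d\pi-\|X^*w\|^2.$$
By Theorem 1(b), the integral changes by at most $2\ell(2\ell^6+\ell^4)$, and $X^*w$ changes by at most $2\ell^4$ in 1-norm. By Theorem 1(a), the entries of $X^*w$ are at most $\ell^3$ in both graphs. So its squared norm changes by at most $4\ell^7$.

The total change is at most $9\ell^7$. Replacing a row is one removal and one addition.

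**(S2)** Let $M=X^*X$ and
$$A=X^*K^{-1}X=M(M+\eta I)^{-1}.$$
This matrix lies between $0$ and $I$ and vanishes on $\mathcal V$, so $A\preceq P$. The unconstrained maximum of $J_{Xy}$ is $y^\top Ay$, attained at
$$w_y=K^{-1}Xy=X(M+\eta I)^{-1}y.$$
Applying Lemma 2 to a small multiple of $y$ gives $y^\top Ay\ge(1-2\eta)\mathrm{SSE}_\eta(y)$. Take $y=z$ and use Lemma 1 to get $\operatorname{tr}(P-A)=O(\gamma n)$.

The entries of $z$ and of $\eta(M+\eta I)^{-1}z$ are centered normal with variance at most 1. With probability $1-O(n^{-3})$, all are at most $3\sqrt{\log n}$ in absolute value. On that event,
$$\|aXz\|_\infty\le\ell^2/2,\qquad\|aw_z\|_\infty\le\ell^2/2\qquad(0\le a\le1/\eta).\tag{3}$$
Neither the clipping nor the constraint is then active, so $T(az)=a^2z^\top Az$.

**(S3)** Assume (3). Let $c=c_\theta$, and let $w$ attain $t=T_{1/2}(\theta)$. The point $aw_z+w$ is feasible in (2). Since $Kw_z=Xz$,
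$$J_{aXz+c}(aw_z+w)=a^2z^\top Az+2a\langle w_z,c\rangle+t.$$

The function $c_{az+\theta}$ differs from $aXz+c$ only where $|c|>\ell^4/2$, and there by at most $\ell^2/2$. By Lemma 2 this set has weight at most $8t/\ell^6$. Using $c_{az+\theta}$ therefore lowers the objective by at most $8t/\ell^2\le\eta t/2$.

Finally, $\langle w_z,c\rangle$ is centered normal with variance
$$\|X^*K^{-1}c\|^2\le\|c\|^2/(4\eta)\le\ell^2t/\eta.$$
With probability $1-O(n^{-3})$,
$$2a|\langle w_z,c\rangle|\le12\ell\sqrt{t\log n/\eta}\le\eta t/2+\ell^3.$$
Hence $T(az+\theta)\ge a^2z^\top Az+(1-\eta)t-\ell^3$, and Lemma 2 completes the proof. ∎

### C. Removing the Scale

Let $T_0,T_1$ be stable sums of squares for $\mathcal V_0,\mathcal V_1$. To compare them without knowing $\sigma$, we search over all scales. Put
$$U_0(a)=T_0(ay)-(q+r),\qquad U_1(a)=T_1(ay)-r,\tag{4}$$
$$W=\sup_{a\ge0}\ \min\Big\{U_0(a),\ -\sup_{0\le a'\le a}U_1(a')\Big\}.\tag{5}$$
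With the ordinary sums of squares, $W$ would be an increasing function of $F$.

The same formula tests a treatment. Suppose each row also has a private treatment value $x_i\in[-1,1]$, which we count as part of the design. To test $\beta=0$ against $\beta>0$ in $\theta\in\beta x+\mathcal V_0$, use (5) with
$$U_0(a)=T_0(ay+x)-2n,\qquad U_1(a)=T_0(ay-x)-2n.\tag{6}$$

In both cases $W$ is unchanged when $y$ is multiplied by a positive constant or shifted by an element of $\mathcal V_0$. Changing a row changes each model dimension by at most one, and suprema and minima do not increase sensitivity. So $W$ has sensitivity at most $18\ell^7+1$.

**Lemma 3.** *For $T$ as in (2), one can compute in time $\operatorname{poly}(n,\log(1/\zeta))$ an estimate $\widehat W$ that is within 1 of $W$ with probability at least $1-\zeta$. Its distribution has the same invariances as $W$.*

*Proof.* First replace $y$ by $P_0y/\|P_0y\|$, or by 0 if $P_0y=0$. This preserves $W$ and ensures the invariances. Note that $\ell$ is polynomial in $n$.

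The laws $p_v^t$ are computed by matrix multiplication. To sample a loop of a row, choose $o$ with probability $\min\{p_u(o),p_v(o)\}$, producing nothing with the remaining probability. Then sample the two conditioned walks step by step. We replace $\pi$ by the empirical measure of polynomially many such draws per row.

To control the error, write $-\|X^*w\|^2=\min_f(\|f\|^2-2\langle Xf,w\rangle)$. The minimax theorem gives
$$T=\min_f\Big\{\|f\|^2+\int\rho(c-Xf)\,d\pi\Big\},\qquad\rho(s)=\max_{|w|\le\ell^2}(2ws-\eta w^2).$$
Here $\rho$ is $2\ell^2$-Lipschitz. For either measure, the minimizer $f=X^*w$ lies in the cube $[-n\ell^3,n\ell^3]^n$.

On each loop, $c$ is a continuous monotone function of $a$, bounded by $\ell^4$. So $[0,\infty)$ splits into polynomially many intervals, on each of which the oscillation of $c$ has integral at most $1/(100\ell^2)$.

Apply Hoeffding's inequality to these oscillations, and to $\rho(c-Xf)$ at the left endpoints with $f$ in a net of the cube. All these functions are polynomially bounded, and there are $e^{\operatorname{poly}(n)}$ of them. Thus $\operatorname{poly}(n,\log(1/\zeta))$ draws give error at most $1/4$, uniformly in $a$.

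For the empirical measure, the analogous intervals can be computed because $c$ is piecewise linear in $a$. At each left endpoint, solve the quadratic program (2) to accuracy $1/4$ by projected gradient ascent. This approximates $U_0$ and $U_1$ uniformly to within 1, and hence also $W$. ∎

### D. Computing $p$-values

The null distribution of $\widehat W$ depends only on the design. Kim and Schrab [20] use the stability of quantiles to release the decision of a permutation test. A related argument lets us release the $p$-value itself.

> **Algorithm 1: Private two-way ANOVA**
>
> **Input:** Database $D$, parameters $\epsilon,\eta$.
>
> 1. Let $D_0=D$. For $j=1,\dots,n$, let $D_j$ have the design of $D$ and fresh standard normal responses.
> 2. Independently for $j=0,\dots,n$, compute $\widetilde W_j=\widehat W(D_j)+\mathrm{Lap}(8\Delta/\epsilon)$, using $\zeta=\epsilon/(5n(n+1)^2)$.
> 3. Let $N=\#\{j\ge1:\widetilde W_j\ge\widetilde W_0\}$. With probability $1/n$, replace $N$ by a uniform element of $\{0,\dots,n\}$.
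>
> **Output:** $\widehat p=(N+\mathrm{Unif}[0,1])/(n+1)$.

**Theorem 3.** *Algorithm 1 is $\epsilon$-differentially private and runs in time $\operatorname{poly}(n,\log(1/\epsilon))$. Under the null hypothesis, $\widehat p$ is exactly uniform on $[0,1]$, for every design and all values of the nuisance parameters.*

*Proof.* The running time follows from Lemma 3. Under the null hypothesis, $\widetilde W_0,\dots,\widetilde W_n$ are independent with a common continuous law. So $N$ and $\widehat p$ are uniform.

For privacy, first consider an idealized algorithm that replaces any estimate with error above 1 by the true $W$. Let $h$ be the density of $\widetilde W_0$. Let $k$ and $F$ be the density and distribution function of $\widetilde W_1$. Given $p^*=1-F(\widetilde W_0)$, the count in step 3 is $\mathrm{Binomial}(n,p^*)$. It is therefore enough to prove that $p^*$ is private.

The density of $p^*$ at $p$ is $h(s)/k(s)$, where $s=F^{-1}(1-p)$. Let primes denote a neighboring database, and use the same simulated responses for both. Corresponding estimates differ by at most $\Delta$, so $|s-s'|\le\Delta$.

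Since $h$ and $k$ are mixtures of Laplace densities, both $h(s)/h'(s')$ and $k'(s')/k(s)$ are at most $\exp(2\Delta\cdot\epsilon/8\Delta)$. The idealized algorithm is thus $\epsilon/2$-differentially private.

The real and idealized algorithms disagree with probability at most $(n+1)\zeta$. Under each, every value of $N$ has probability at least $1/(n(n+1))$. Their probabilities therefore agree within a factor $1+\epsilon/5$. The total privacy loss is at most $\epsilon/2+2\epsilon/5$. ∎

## IV. Results

We fix $\alpha\in(0,1)$ and let $n\to\infty$. The design, $\theta$, $\sigma$, $\epsilon$ and $\eta$ may all vary with $n$.

**Theorem 4.** *Run Algorithm 1 with (4), and suppose $\gamma n=o(d)$.*

*(a) If $\Delta/\epsilon=o(\sqrt d)$, then uniformly over $\theta\in\mathcal V_1$ and $\sigma>0$,*
$$\Pr[\widehat p\le\alpha]\ge\Phi(\lambda_\eta/\nu-z_\alpha)-o(1).$$
*Up to $o(1)$, this is the power of the classical $F$ test at noncentrality $\lambda_\eta$.*

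*(b) If $d$ and $\lambda_\eta$ are both $\Omega(n)$ and $\Delta/\epsilon=o(n)$, the power tends to 1.*

For $d=\Omega(n)$, part (a) applies with $\eta=1/\log\log n$ and any $\epsilon\ge(\log n)^8/\sqrt n$. For fixed $\epsilon$, it applies with $\eta=n^{-1/60}$ whenever $d\ge n^{0.99}$.

*Proof.* We use only (S1)–(S3), and may take $\sigma=1$. Since $\gamma n\ge1$, we have $d\to\infty$. Let $R_j=z^\top P_jz$, $Q_j=z^\top A_jz$ and $\delta_j=\operatorname{tr}(P_j-A_j)=o(d)$. The variance of $R_j-Q_j$ is at most $2\delta_j$, so
$$Q_j=R_j-\delta_j+o_P(\sqrt d).$$

Consider the null hypothesis first. By (S2), with high probability $U_0(a)=a^2Q_0-(q+r)$ and $U_1(a)=a^2Q_1-r$ on $[0,2]$. The supremum in (5) is attained where $U_0=-U_1$, which is at $a=1+o_P(1)$. Thus
$$W=\Psi(Q_0,Q_1):=\frac{rQ_0-(q+r)Q_1}{Q_0+Q_1}.$$

The numerator is the sum of three terms:

- $r(R_0-R_1)-qR_1$, which is asymptotically normal with mean zero and variance $2qr(q+r)$;
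- a constant of size $o((q+r)d)$;
- a remainder of size $o_P((q+r)\sqrt d)$.

The denominator has mean $(1+o(1))(q+2r)$ and standard deviation $O(\sqrt{q+r})$. It follows that, for some constants $b_n$,
$$\frac{\Psi(Q_0,Q_1)-b_n}{s_n}\Rightarrow\mathcal N(0,1),\qquad s_n=\frac{r\nu}{q+2r}\asymp\sqrt d.\tag{7}$$

Under the alternative, $U_1$ is unchanged. Put $\lambda'=(1-3\eta)\min\{\lambda_\eta,q+r\}$. By (S3) and a union bound, with high probability
$$T_0(az+a\theta)\ge a^2(Q_0+\lambda')-\ell^3$$
at every multiple $a$ of $1/n$ in $[0,2]$. Evaluate (5) at the grid point just below $\sqrt{(q+2r)/(Q_0+\lambda'+Q_1)}$. This gives
$$W\ge\Psi(Q_0+\lambda',Q_1)-\ell^3-O_P(1).$$

Direct subtraction shows that
$$\Psi(Q_0+\lambda',Q_1)-\Psi(Q_0,Q_1)=(1+o_P(1))h_n,\qquad h_n=\frac{r\lambda'}{q+2r+\lambda'}.$$
Pass to a subsequence on which $\lambda_\eta/\nu$ has a limit in $[0,\infty]$. Because $\nu=o(q+r)$, the ratio $h_n/s_n$ has the same limit.

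The empirical distribution function of the $n$ simulated statistics converges uniformly to their true one. In case (a), the Laplace noise, the estimation error and $\ell^3$ are all $o_P(s_n)$, so (7) gives the claim. In case (b), $h_n=\Omega(n)$, while all these errors and $s_n$ are $o_P(n)$. ∎

For random effects the trimming disappears, and we can locate the privacy level at which the $F$ test can no longer be matched.

**Theorem 5.** *Let $\theta=\sigma\sqrt\kappa\,(P_0-P_1)\xi$, where $\xi$ is standard normal and independent of $z$.*

*(a) Under the conditions of Theorem 4(a), the average power of Algorithm 1 is at least that of the $F$ test minus $o(1)$, uniformly in $\kappa$.*

*(b) In every design, any $\epsilon$-differentially private level-$\alpha$ test has average power at most $\alpha+\epsilon\kappa\sqrt{nq}$.*

When $d=\Omega(n)$, (1) shows that the $F$ test has nontrivial power at $\kappa=n^{-1/2}$. By (b), matching it requires $\epsilon=\Omega(n^{-1/2})$.

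*Proof.* (a) Here $\lambda=\kappa\chi^2_q$, and Lemma 1 gives $\lambda-\lambda_\eta=O_P(\kappa\gamma n)=o_P(\lambda)$. Apply Theorem 4(a) and (1).

(b) Take $\sigma=1$. As a function of $y$, the rejection probability changes by at most $\epsilon$ when one coordinate changes. Its convolution with $\mathcal N(0,I/2)$ therefore has partial derivatives bounded by $\sqrt2\,\epsilon$. A second such convolution gives the power function $\psi(\theta)$, with $|\partial_v\partial_i\psi|\le2\epsilon\|v\|$ in every direction $v$.

Let $v_i$ be the columns of $P_0-P_1$, so that $\sum_i\|v_i\|^2=q$. By the heat equation,
$$\frac d{d\kappa}\mathbb E\psi(\theta)=\frac12\sum_i\mathbb E\,\partial_{v_i}\partial_i\psi(\theta)\le\epsilon\sum_i\|v_i\|\le\epsilon\sqrt{nq}.$$
Integrate from $\psi(0)\le\alpha$. ∎

### A. Treatment Effects

In this subsection $T$, $P$, $A$ and SSE refer to $\mathcal V_0$.

**Theorem 6.** *Run Algorithm 1 with (6), where $\eta\to0$ and $\Delta/\epsilon=o(\sqrt n)$. Suppose that $\operatorname{tr}P$ and $\mathrm{SSE}(x)$ are at least $c_0n$ for a constant $c_0>0$, and that $\mathrm{SSE}_\eta(x)=(1-o(1))\mathrm{SSE}(x)$. Let $p_t$ be the $p$-value of the classical one-sided $t$ test. If $\beta=O(\sigma/\sqrt n)$, then $\widehat p-p_t\to0$ in probability.*

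Suppose treatments are assigned by independent random signs. Then $\mathrm{SSE}(x)$ has mean $\operatorname{tr}P$ and variance at most $2n$. With Lemma 1, this shows that the conditions on $x$ hold with high probability in every design with $\operatorname{tr}P=\Omega(n)$.

*Proof.* These alternatives are contiguous to the null hypothesis, so we may take $y=z$. Assume (3) and restrict to $a\le2/\sqrt{c_0}$. No loop sum of $az\pm x$ is then clipped.

Let $G(v)$ be the distance from $w_v$ to the box $\|w\|_\infty\le\ell^2$, in the norm $\langle w,Kw\rangle^{1/2}$. Completing the square gives $T(v)=v^\top Av-G(v)^2$ for unclipped $v$. The function $G$ is even. It is also 1-Lipschitz, since $\langle w_v,Kw_v\rangle=v^\top Av\le\|v\|^2$.

Put $G_\pm(a)=G(az\pm x)$. By (3), $aw_z$ lies in half the box. Adding it to the maximizer for $T_{1/2}(\pm x)$ and using Lemma 2 gives
$$G_\pm(a)^2\le x^\top Ax-T_{1/2}(x)\le\mathrm{SSE}(x)-(1-2\eta)\mathrm{SSE}_\eta(x)=o(n).$$
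The same bound holds for $x^\top(P-A)x$. Hence $x^\top Az=x^\top Pz+o_P(\sqrt n)$.

By symmetry, $G_+(a)$ and $G_-(a)$ have a common mean $\bar G(a)$. Their variances are $O(1)$ by the Gaussian Poincaré inequality. In particular, $\bar G=o(\sqrt n)$ uniformly. By continuity there is a deterministic $a_0$ with $1\le a_0^2\le(2+o(1))/c_0$ and
$$a_0^2\operatorname{tr}A+x^\top Ax-\bar G(a_0)^2=2n.$$

The functions $U_0$ and $U_1$ are, respectively,
$$a^2z^\top Az\pm2a\,x^\top Az+x^\top Ax-G_\pm(a)^2-2n.$$
At $a_0$ both are $O_P(\sqrt n)$, and their difference is $4a_0x^\top Az+o_P(\sqrt n)$.

Each $G_\pm$ is $\|z\|$-Lipschitz in $a$. So both $U_0$ and $U_1$ have derivative $2a\operatorname{tr}A+o_P(n)$ almost everywhere, uniformly in our range. With high probability, both are below $-n/2$ on $[0,1/2]$ and increasing afterwards.

The supremum in (5) is thus attained where $U_0=-U_1$, at $a_0+O_P(n^{-1/2})$. There,
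$$W=(U_0-U_1)/2=2a_0\,x^\top Pz+o_P(\sqrt n).$$
The added noise is $o_P(\sqrt n)$. Therefore $\widehat p$ and $p_t$ both equal $1-\Phi(x^\top Pz/\|Px\|)+o_P(1)$. ∎

### B. Three Factors

If running time is ignored, the number of factors does not matter. The following is a standard kind of extension over sub-databases [21].

**Theorem 7.** *For any linear model and all large $n$, the function $T(y)=\min_S\{\|P_Sy\|^2+\ell^2|S|\}$ is a stable sum of squares with $A=P$. Apart from running time, Theorems 3–5 therefore hold for all nested linear models.*

*Proof.* Invariance is immediate. Adding the changed row to $S$ shows that the sensitivity is at most $\ell^2$.

Fix $\theta$. By Gaussian tail bounds and a union bound, with probability $1-O(n^{-3})$ every $S$ satisfies
$$\|(P-P_S)z\|^2=O(|S|\log n),\qquad\langle z,P_S\theta\rangle^2=O((|S|+1)\log n)\,\|P_S\theta\|^2.$$
The first bound makes $S=\emptyset$ optimal for $az$, which proves (S2). The two bounds together give
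$$\|P_S(az+\theta)\|^2\ge a^2\|Pz\|^2+(1-\eta)\|P_S\theta\|^2-(|S|+1)\ell^2/2.$$
This proves (S3), since $\ell^2|S|/2\ge n/\eta$ whenever $|S|>\eta n$. Run Algorithm 1 with $\widehat W=W$. ∎

Now consider testing the additive model against arbitrary cell means. Fix a constant $k\ge36$, and put $\eta=1/\log n$ and $\epsilon=(\log n)^k/n$. Say that a test *succeeds* if, for all large $n$, it is $\epsilon$-differentially private, has level $1/10$, and has power at least $1/2$ whenever $d\ge n/5$ and $\lambda_\eta\ge n$. Since $\Delta=O(\log^{35}n)$, Theorems 4(b) and 7 give a successful test for any number of factors.

Call a test *efficient* if a randomized Turing machine can simulate its decision, to within probability $1/100$, on normal data with $\sigma=1$ and integer means. The time must be polynomial in the bit length of the design and means. With two factors, Algorithm 1 is efficient. Indeed, with high probability each sampled loop sum is identically zero or at least $1/\operatorname{poly}(n)$ in absolute value, so polynomially many digits suffice in Lemma 3.

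**Theorem 8.** *With three factors, no efficient test succeeds unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$.*

We use a theorem of Guruswami and Raghavendra [22]; see also [23]. For each $\delta>0$ there is an $R$ such that the following problem is NP-hard. The input is a system of linear equations, each in at most three variables, with integer coefficients and constants bounded by $R$. One must distinguish between two cases:

- **Yes:** some real assignment violates at most a fraction $\delta$ of the equations.
- **No:** every real assignment violates at least half of them.

We widen the gap by a product construction in the manner of [24]. Transferring hardness through group privacy follows [25].

*Proof.* Take $\delta=e^{-4k}$ and a system $f_i(x)=c_i$, $1\le i\le m$. Let $j=\lceil\frac12\log\log m\rceil$.

*Widening the gap.* For each sequence $\omega$ of fewer than $j$ indices from $\{1,\dots,m\}$, introduce a copy $x^\omega$ of the variables. Define affine forms by
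$$s_\emptyset=1,\qquad s_{\omega i}=c_is_\omega-f_i(x^\omega).$$
The new system consists of the $m^j$ equations $s_\omega=0$ with $|\omega|=j$. Each has at most $3j$ variables and coefficients bounded by $R^j$.

In the Yes case, take $x^\omega=s_\omega x$ for a good assignment $x$. This violates at most $\delta^jm^j$ equations. In the No case, every nonzero $s_\omega$ has at least $m/2$ nonzero children. So every assignment violates at least $2^{-j}m^j$ equations.

*Building the design.* A row with a specified mean says that the effects of its three levels sum to that mean. Make each variable a level of the first factor, and give each factor a reference level $*$.

Each equation gets its own block of rows, starting with a row $(*,*,*)$ of mean zero. Shifting constants between factors does not change fitted means, so we may take the first two reference effects to be zero. This row then makes the third zero.

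A zero-mean row containing an existing level, a fresh level and $*$ copies a value into another factor with its sign reversed. At most three such rows place either sign of a value in any factor. A zero-mean row containing two existing levels and a fresh one computes minus their sum.

By doubling and adding, $O(j^2)$ rows compute the linear part of the equation in a fresh level $v$ of the first factor. The block ends with a row $(v,*,*)$ whose mean is the equation's constant. No cell receives two different means.

Add a complete $s\times s\times1$ layout on new levels with zero means, where $s$ is least such that $s^2$ is at least the number of rows so far. Then duplicate every row. For large $m$ we have
$$2m^j\le n=O(j^2m^j),\qquad r\ge n/2,\qquad q\ge(s-1)^2\ge n/5.$$
Let $\theta$ be $n^n$ times the vector of specified means, and run the test on $\theta+z$.

*The Yes case.* The vector $\theta$ agrees with an additive mean outside $\delta^jn$ rows. Since $\log n=O(j\log m)$,
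$$\epsilon\delta^jn\le(\log n)^k(\log m)^{-2k}\to0.$$
By group privacy, the test rejects with probability at most $1/10+o(1)$.

*The No case.* Deleting $\eta n$ rows touches $O(j^2m^j/\log m)$ blocks, which is less than $2^{-j}m^j$. The remaining means therefore have no exact additive fit.

Before scaling, their residual sum of squares is a positive ratio of integer Gram determinants. By Hadamard's inequality the denominator is at most $n^n$. Hence $\lambda_\eta\ge n^n\ge n$, and the test rejects with probability at least $1/2$.

Repeated simulation distinguishes the two cases in time $\operatorname{poly}(n)=m^{O(\log\log m)}$. ∎

## V. Conclusion and Future Work

In two-way layouts with many levels, private tests can give exact $p$-values and the asymptotic power of the classical tests in polynomial time. The design may be arbitrary and private, and the nuisance effects may be unbounded. With three factors a comparable test exists, but under strong privacy it cannot be computed efficiently, given a standard complexity assumption.

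Several gaps remain. Our logarithmic factors are far too large for practical use. Theorem 4 concerns designs with few rows per degree of freedom, and it trims $\eta n$ rows where group privacy forces only about $1/\epsilon$. The hardness result applies when $n\epsilon$ is polylogarithmic. We do not know whether three factors remain hard near $\epsilon=n^{-1/2}$.
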